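# Lower Bounds for Dantzig-Wolfe Reformulations with Any Finite Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency cuts make a Dantzig-Wolfe relaxation with binary linking variables exact once its blocks are arranged in a tree. The price is roughly $2^\omega$ columns, where $\omega-1$ is the treewidth of the graph of linking variables. We show that a comparable price must be paid for a much weaker guarantee. Consider any linear program, fixed before the costs are known, whose integrality gap over nonnegative column costs is merely finite. It may use additional variables and arbitrary real coefficients.

Suppose that the number of blocks is fixed and that every block admits every pattern of its linking variables. If each linking variable lies in two blocks, the program needs $2^\omega/\mathrm{poly}(\omega)$ inequalities, so consistency cuts are nearly optimal. Without this last condition it needs $2^{\omega/2}/\mathrm{poly}(\omega)$. For three blocks we determine the smallest size on every instance, up to a polylogarithmic factor. For blocks arranged on an expander, the lower bound is exponential in a power of the number of columns. This gives an exponential lower bound for monotone linear programs, answering questions of Oliveira and Pudlák and of Hrubeš.

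*Keywords:* integer programming, decomposition, consistency cuts, extended formulations

## 1 Introduction

*Dantzig-Wolfe reformulation* (DW reformulation) replaces each block of a mixed-integer program by a convex combination of the block's solutions, called columns. When blocks share *linking variables*, the relaxation only asks them to agree on the average value of each shared variable. Clausen, Lusby and Ropke (2021) introduced *consistency cuts*, which ask two blocks to give equal weight to every pattern of their shared binary variables. They proved that these cuts remove the need for branching when the blocks form a chain. They also observed that other decompositions can be turned into chains by copying variables into intermediate blocks, and suggested this as an alternative to branching.

Exactness extends from chains to trees (Vorob'ev, 1962; Bienstock and Muñoz, 2018; Cifuentes, Dey and Xu, 2024). The resulting formulation is exponentially large in the number of variables that a block has to carry. Angulo and Dey (2026) compare several families of consistency constraints and prove exponential lower bounds for each. This leaves open whether an entirely different relaxation could do the job more cheaply.

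A weak way to specify the job is *LP-consistency* (Davarnia and Hooker, 2018): whenever fixing variables leaves no integer solution, the relaxation should become infeasible. For a DW master problem, this is equivalent to having a finite integrality gap over nonnegative costs. The gap may depend on the instance in any way.

Lower bounds for arbitrary linear formulations go back to the factorization approach of Yannakakis (1991). Bounds exponential in the treewidth are known for exact formulations of certain families (Faenza, Muñoz and Pokutta, 2018; Aboulker et al., 2019). Approximate formulations are treated by Chan et al. (2016) and, with bounds exponential in the dimension, by Pelleriti and Pokutta (2026). These bounds need a limit on the gap. Fan, Koutris and Zhao (2024) obtain tight bounds for each fixed structure in the different model of $(\min,+)$ circuits.

The unrestricted gap is a known obstacle. Linear programs that only have to detect infeasibility can simulate both monotone circuits and monotone span programs over the reals. Oliveira and Pudlák (2017) asked for a superpolynomial lower bound in this model, and Hrubeš (2020) posed the corresponding question for nonnegative rank. We know of no earlier such bound for an explicit function.

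The paper makes three contributions.

1. For every decomposition with binary linking variables, we bound the size of all finite-gap formulations of the instance in which every pattern is a column. If each linking variable lies in two blocks and the number of blocks is fixed, the bound matches the consistency-cut formulation up to a polylogarithmic factor. For other decompositions with a fixed number of blocks it gives at least the square root, up to such a factor (Theorem 1).
2. For three blocks, we prove that consistency cuts with one auxiliary block are optimal up to a polylogarithmic factor on every instance (Theorem 2).
3. We obtain lower bounds of the form $2^{N^\delta}$ for explicit instances with $N$ columns, and hence for monotone linear programs (Corollaries 1 and 2).

Section 2 defines the formulations we study. Section 3 contains the upper bound and the two theorems. Section 4 treats growing numbers of blocks and monotone linear programs, and Section 5 concludes.

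## 2 Dantzig-Wolfe reformulation with linking variables

Consider a feasible mixed-integer minimization problem whose constraints are split into $k$ bounded blocks, with no coupling constraints left over. Suppose that its $n_0$ linking variables are binary. Let $\mathcal P_i$ be the set of extreme points, or *columns*, of the mixed-integer hull of block $i$, and let $N=\sum_i|\mathcal P_i|$. A *pattern* is an assignment to a set of linking variables. A *solution* selects one column per block so that the columns agree on the linking variables. We identify it with its incidence vector $\lambda\in\{0,1\}^N$.

The *linking graph* has the linking variables as vertices, with two of them adjacent if they occur in a common block. We assume that this graph is connected and that every block has a linking variable, since otherwise the problem splits into independent problems.

A *tree decomposition* of the linking graph is a tree whose nodes carry vertex sets, called bags. Every edge lies in a bag, and the bags containing any given vertex form a nonempty subtree. It is standard that every clique then lies in a bag. We write $\omega$ for the smallest possible size of the largest bag, so the treewidth is $\omega-1$.

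A *formulation* is a finite system of linear equations and inequalities with real coefficients, in $\lambda$ and any additional variables, such that:

- every solution extends to a feasible point, and
- every feasible point has $\lambda\ge0$.

Its *size* is the number of inequalities. Equations are free. For a cost vector $c\ge0$, let $\mathrm{OPT}(c)$ and $\mathrm{LP}(c)$ be the minima of $c\lambda$ over the solutions and over the formulation. The formulation has *finite gap* if there is an $\alpha<\infty$ with $\mathrm{OPT}(c)\le\alpha\,\mathrm{LP}(c)$ for all $c\ge0$.

**Proposition 1.** *A formulation has finite gap if and only if it is LP-consistent in the following sense: for every set $Z$ of columns that meets all solutions, fixing the columns of $Z$ to zero makes it infeasible.*

*Proof.* LP-consistency says that $\mathrm{LP}(\mathbf 1_Z)>0$ for all such $Z$. A finite gap implies this, because $\mathrm{OPT}(\mathbf 1_Z)\ge1$.

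Conversely, let $\delta>0$ be the least of these finitely many values. For $c\ge0$, the columns of cost at least $\mathrm{OPT}(c)/k$ meet all solutions. Hence $\mathrm{LP}(c)\ge\delta\,\mathrm{OPT}(c)/k$. ∎

We will use two facts about a formulation of size $s$. Fix a feasible point for each solution, and let $g_1,\dots,g_s\ge0$ be the slacks of the inequalities, viewed as functions of the solution. By LP duality, for each $c\ge0$ there are multipliers $\alpha_t(c)\ge0$ with

$$c\lambda=\mathrm{LP}(c)+\sum_{t=1}^s g_t(\lambda)\,\alpha_t(c)\qquad\text{for every solution }\lambda. \tag{1}$$

Taking unit vectors for $c$ shows that the indicator of each column lies in the span of $1,g_1,\dots,g_s$. The indicators of one block have disjoint supports. Therefore

$$\text{at most }s+1\text{ columns of each block occur in solutions.} \tag{2}$$

Each decomposition has a *complete instance*, in which every block has exactly one column for each pattern of its linking variables. This is itself a binary program. Block $i$ has a private binary variable $u_{ip}$ for each pattern $p$, and requires that $\sum_pu_{ip}=1$ and that its linking variables equal $\sum_pp\,u_{ip}$. Any other problem with the same decomposition is obtained by deleting the infeasible patterns and giving each remaining pattern the cost of its best completion.

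### 2.1 Example

Take three blocks, each pair of which shares its own $\ell$ binary variables, and put $n=2^\ell$. In the complete instance, the columns are the $3n^2$ edges of $K_{n,n,n}$ and the solutions are its $n^3$ triangles.

Color the vertices with $\pm1$, using both colors in each of the three parts, and delete all monochromatic edges. No triangle survives. Now choose one vertex of each color in each part, and give weight $1/2$ to the six surviving edges among them. This point satisfies every consistency cut between the three blocks. Thus these cuts alone do not have finite gap. We will see that any repair needs nearly $n^3$ inequalities.

## 3 Consistency cuts

For two blocks $i,j$ and a pattern $q$ on all the variables they share, the consistency cut is

$$\sum_{p\in\mathcal P_i:\ p\text{ matches }q}\lambda_{ip}=\sum_{p\in\mathcal P_j:\ p\text{ matches }q}\lambda_{jp}.$$

The following upper bound is the known tree version of the theorem of Clausen et al.

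**Proposition 2.** *Auxiliary blocks and consistency cuts give an exact formulation of size at most $N+n_02^\omega$.*

*Proof.* Take an optimal tree decomposition with at most $n_0$ bags. Make each bag an auxiliary block whose columns are all its patterns. Attach each original block, as a leaf, to a bag containing its linking variables. Impose nonnegativity, one convexity equation per block, and all consistency cuts along the edges of the tree.

Given a feasible point, draw a column at the root according to its weights. At each child, draw a column according to the child's weights, conditioned on the pattern shared with its parent. The cuts ensure that this is well defined and that every block has the prescribed distribution. The drawn columns agree, since the blocks containing a variable form a subtree. So $\lambda$ is a convex combination of solutions. ∎

### 3.1 Theoretical properties

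Partition the linking variables into *groups* according to the set of blocks in which they occur. Group $v$ has $w_v$ variables and occurs in a set $I_v$ of $h_v\ge2$ blocks. Define

$$m=\sum_v\big(2^{h_v-1}-1\big),\qquad \theta=\min_v\frac{2^{h_v-2}}{2^{h_v-1}-1}.$$

We always have $\theta>1/2$, and $m$ is bounded in terms of $k$. If every linking variable lies in exactly two blocks, then $\theta=1$ and $m$ is the number of linked pairs of blocks.

**Theorem 1.** *There is an absolute constant $C$ such that, for every decomposition, every finite-gap formulation of the complete instance has size at least*

$$\frac{2^{\theta\omega}}{(2m\omega)^{Cm}}.$$

For comparison, $k\le\sum_vh_v\le 2m$, $N\le k2^\omega$ and $n_0\le m\omega$. So Proposition 2 gives the complete instance an exact formulation of size at most $3m\omega2^\omega$.

The difficulty is that $\mathrm{LP}(c)$ in (1) may be arbitrarily small compared with the other terms, so any estimate with an additive error can lose it. We therefore remove the troublesome terms exactly and pay for them in matrix rank. What remains is then shown to have large rank.

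Several ingredients come from earlier work. Parity systems give the hard slack matrices of Göös, Jain and Watson (2018). The function $d$ below is the pseudo-density of Grigoriev (2001). Multiplying such a dual object by parity, so that its degree drops on violated constraints, follows Pitassi and Robere (2018) and the rank method of Razborov (1990). The use of large Fourier coefficients of nonnegative factors follows Chan et al. (2016), and Lemma 2 is a scaling in the manner of Sinkhorn (1964). The new step is to combine the rank method with nonnegativity in a way that does not depend on the magnitude of any coefficient.

We first fix some notation. For $y\in\{\pm1\}^m$ and $X\subseteq[m]$, write $y^X=\prod_{j\in X}y_j$. A *parity system* consists of equations

$$y^{X_i}=b_i\qquad(i=1,\dots,k),$$

with $b_i\in\{\pm1\}$. Let $\mathcal C$ be the span of the sets $X_i$ under symmetric difference $\triangle$. Let $\mathcal K$ be a family of subsets of $[m]$ that is closed under taking subsets, contains $\emptyset$, and omits $[m]$. The system is *locally solvable on $\mathcal K$* if there is a map $\sigma:\mathcal C\cap\mathcal K\to\{\pm1\}$ such that

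- **(P1)** $\sigma(X\triangle X')=\sigma(X)\sigma(X')$ whenever $X,X'\in\mathcal C$ and $X\cup X'\in\mathcal K$;
- **(P2)** $\sigma(X_i)=b_i$ whenever $X_i\in\mathcal K$.

Let $D_1,\dots,D_m$ be disjoint sets with at most $2^\ell$ elements each, where $\ell\ge1$. Let $\Omega\subseteq\prod_jD_j$ be nonempty, and write $x_S$ and $\Omega_S$ for projections onto $S\subseteq[m]$. Put

$$r=\max_{S\notin\mathcal K}\big|\Omega_{[m]\setminus S}\big|.$$

A *coloring* is a map $\varphi:\bigcup_jD_j\to\{\pm1\}$, applied to tuples coordinatewise. Let $F(x,\varphi)$ be the number of equations violated by $\varphi(x)$.

**Proposition 3.** *Let the system be locally solvable on $\mathcal K$. Suppose that, for all $x\in\Omega$ and all colorings $\varphi$,*

$$F(x,\varphi)=\sum_{t=0}^sg_t(x)\,\alpha_t(\varphi),$$

*where all factors are nonnegative, $g_0=1$, and $\alpha_0>0$ everywhere. Then, for an absolute constant $C_0$,*

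$$s+1+\sum_{i=1}^k|\Omega_{X_i}|\ \ge\ \frac{|\Omega|}{r\,(2m\ell)^{C_0m}}.$$

The proof uses three lemmas. Lemma 1 describes the terms that can be removed at a small cost in rank. Lemma 2 eliminates the influence of the coefficients, and Lemma 3 limits the number of terms.

A *partial point* on $S$ is an element $a\in\prod_{j\in S}D_j$. It defines the Fourier character $\chi_a(\varphi)=\prod_{j\in S}\varphi(a_j)$, and distinct partial points define distinct characters. Set

$$d(y)=\sum_{X\in\mathcal C\cap\mathcal K}\sigma(X)\,y^X,\qquad A(y)=y^{[m]}\,d(y).$$

Both are bounded by $2^m$ in absolute value. Let $\mathcal C_S=\{X\in\mathcal C:X\subseteq S\}$. Call $\rho\in\{\pm1\}^S$ *regular* if $S\in\mathcal K$ and $\rho^X=\sigma(X)$ for all $X\in\mathcal C_S$. Otherwise call it *irregular*. Substituting $\rho$ into $d$ gives a polynomial $\sum_{T\subseteq[m]\setminus S}d_\rho(T)\,y^T$.

**Lemma 1.** *Let $\rho\in\{\pm1\}^S$.*

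*(a) If $\rho$ is regular, then $d_\rho(\emptyset)\ge1$ and $|d_\rho(T)|\le d_\rho(\emptyset)$ for all $T$.*

*(b) Let $\rho$ be irregular and let $a$ be a partial point on $S$. If $g(x)$ vanishes unless $x_S=a$, and $\beta(\varphi)$ vanishes unless $\varphi(a)=\rho$, then the matrix with entries $g(x)\beta(\varphi)A(\varphi(x))$ has rank at most $2^mr$.*

*Proof.* We have

$$d_\rho(T)=\sum_{X\in\mathcal C\cap\mathcal K:\ X\setminus S=T}\sigma(X)\,\rho^{X\cap S}. \tag{3}$$

The index set lies in a coset of $\mathcal C_S$, so it has at most $|\mathcal C_S|$ elements. If $\rho$ is regular and $T=\emptyset$, there are exactly $|\mathcal C_S|$ terms, all equal to 1. This proves (a).

For (b), we claim that $d_\rho(T)=0$ whenever $S\cup T\in\mathcal K$. In that case $S\in\mathcal K$, so some $X_0\in\mathcal C_S$ has $\rho^{X_0}=-\sigma(X_0)$. The map $X\mapsto X\triangle X_0$ permutes the index set of (3), and by (P1) it reverses the sign of every term. The claim follows.

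Hence, wherever $g(x)\beta(\varphi)\ne0$,

$$A(\varphi(x))=\rho^S\sum_{T:\ S\cup T\notin\mathcal K}d_\rho(T)\,\chi_{x_{[m]\setminus(S\cup T)}}(\varphi).$$

Each of these at most $2^m$ summands, as a matrix in $(x,\varphi)$, has at most $r$ distinct rows. Scaling rows by $g$ and columns by $\beta$ does not increase rank. ∎

Below, expectations are over a uniformly random coloring. A function $\beta\ge0$ is *$\tau$-flat* if $\mathbb E\beta\ge\tau\max\beta$. The zero function counts as flat.

**Lemma 2.** *Given $\tau>0$ and at most $M$ nonnegative functions $f_j$ of the coloring, there is a function $\xi$ with values in $[0,1]$ such that every $\xi f_j$ is $\tau$-flat and $\mathbb E(1-\xi)\le2M^2\tau$.*

*Proof.* As long as some $f_j$ has a nonempty remaining support of probability at most $M\tau$, delete that support. This happens at most $M$ times, so the deleted set has probability at most $M^2\tau$.

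Set $\xi$ and all $f_j$ to zero on the deleted set, and discard the functions that now vanish. If none remains, take $\xi=1$ elsewhere. Otherwise all supports have probability at least some $p>M\tau$. Consider

$$\Psi(u)=\mathbb E\ln\Big(1+\sum_je^{u_j}f_j\Big)-\tau\sum_ju_j .$$

With $u^+=\max(0,\max_ju_j)$, the expectation is at least $pu^+-c_1$ for a constant $c_1$ independent of $u$. Thus

$$\Psi(u)\ge(p-M\tau)u^++\tau\sum_j(u^+-u_j)-c_1,$$

which tends to infinity with $\|u\|$. Let $u$ be a minimizer, and put $\xi=1/(1+\sum_je^{u_j}f_j)$ outside the deleted set.

Stationarity gives $\mathbb E[e^{u_j}f_j\xi]=\tau$, while $e^{u_j}f_j\xi\le1$ everywhere. So $\xi f_j$ is $\tau$-flat. Outside the deleted set we have $1-\xi=\sum_je^{u_j}f_j\xi$. Hence $\mathbb E(1-\xi)\le M^2\tau+M\tau$. ∎

The next lemma is a standard consequence of hypercontractivity: a polynomial $P$ of degree at most $j$ in uniform signs satisfies $\|P\|_q\le(q-1)^{j/2}\|P\|_2$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21).

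**Lemma 3.** *Let $\beta$ be $\tau$-flat, with $\Lambda=\ln(1/\tau)\ge2$, and let $|f|\le\beta$. The squares of the Fourier coefficients of $f$ of degree at most $j$ sum to at most $e^2\Lambda^j(\mathbb E\beta)^2$.*

*Proof.* Let $P$ be the part of $f$ of degree at most $j$, and let $\Lambda'$ be the exponent conjugate to $\Lambda$. Flatness gives $\|\beta\|_{\Lambda'}\le\tau^{-1/\Lambda}\,\mathbb E\beta=e\,\mathbb E\beta$. By Hölder's inequality,

$$\|P\|_2^2=\mathbb E[fP]\le\|\beta\|_{\Lambda'}\|P\|_\Lambda\le e\,\mathbb E\beta\cdot\Lambda^{j/2}\|P\|_2 .\qquad∎$$

*Proof of Proposition 3.* We may assume $s+1\le|\Omega|\le2^{\ell m}$.

*Step 1: scaling.* A *piece* is a triple $\pi=(t,a,\rho)$, where $0\le t\le s$, $a$ is a partial point on some set $S$, and $\rho\in\{\pm1\}^S$. There are at most $M=(3\cdot4^\ell)^m$ pieces. Put

$$\eta=\frac1{4m},\qquad\tau=\frac{\eta^m}{4M^2},\qquad\Lambda=\ln\frac1\tau,\qquad L=\frac{2e^2\Lambda}{\eta^2}.$$

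Then $2\le\Lambda=O(m^2\ell)$ and $L=O(m^4\ell)$. By Lemma 2 there is a function $\xi$ with $\mathbb E(1-\xi)\le\eta^m/2$ for which all the functions

$$\beta_\pi(\varphi)=\xi(\varphi)\,\frac{\alpha_t(\varphi)}{\alpha_0(\varphi)}\,\mathbf 1[\varphi(a)=\rho]$$

are $\tau$-flat. We write $g_\pi=g_t$, and call $\pi$ regular if $\rho$ is.

*Step 2: splitting.* A partial point $a'$ on a nonempty set $T\subseteq[m]\setminus S$ is *heavy* for $\pi$ if

$$|\mathbb E[\beta_\pi\chi_{a'}]|>\eta^{|T|}\,\mathbb E\beta_\pi .$$

The *children* of $\pi$ along $a'$ are the $2^{|T|}$ pieces $(t,a\cup a',\rho\cup\rho')$ with $\rho'\in\{\pm1\}^T$. Their functions sum to $\beta_\pi$.

By Lemma 3, at most $e^2(\Lambda/\eta^2)^j$ partial points with $j$ coordinates are heavy for $\pi$. So $\pi$ has at most $L^j$ children that add $j$ coordinates. An integer $j$ has at most $2^j$ ordered partitions. Hence at most $\sum_{j\le m}(2L)^j\le(4L)^m$ pieces can be reached from each *root* $(t,\emptyset,\emptyset)$.

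Now fix $x\in\Omega$ and start with the $s+1$ roots. Whenever a current piece has a heavy point of the form $x_T$, replace the piece by its children along one such point. This process ends with a set $\Pi(x)$ of reachable pieces. Each of them has $a=x_S$ and has no heavy point of the form $x_T$. Moreover,

$$\frac{\xi(\varphi)}{\alpha_0(\varphi)}\,F(x,\varphi)=\sum_{\pi\in\Pi(x)}g_\pi(x)\,\beta_\pi(\varphi). \tag{4}$$

The root with $t=0$ has the function $\xi$. Its mean is at least $1/2$, and its other Fourier coefficients are at most $\eta^m/2$ in absolute value. So this root has no heavy point and belongs to every $\Pi(x)$. It is regular, since (P1) gives $\sigma(\emptyset)=1$.

Let $G(x,\varphi)$ be the part of the sum in (4) that comes from regular pieces. We have just shown that $\mu(x)=\mathbb E\,G(x,\cdot)$ is positive. We now bound the rank of the matrix

$$B(x,\varphi)=G(x,\varphi)\,A(\varphi(x))$$

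from both sides.

*Step 3: the rank is small.* The matrix $F$ is a sum of at most $2^m\sum_i|\Omega_{X_i}|$ terms $\mathbf 1[x_{X_i}=a]\,\mathbf 1[\varphi(a)=\rho]$, in which $\rho$ violates equation $i$. Each such $\rho$ is irregular, either because $X_i\notin\mathcal K$ or by (P2).

To obtain $G$ from the left side of (4), we subtract one matrix $\mathbf 1[\pi\in\Pi(x)]\,g_\pi(x)\,\beta_\pi(\varphi)$ for each reachable irregular piece. Lemma 1(b) applies to all of these terms, and gives

$$\operatorname{rank}B\le2^mr\Big((s+1)(4L)^m+2^m\sum_i|\Omega_{X_i}|\Big). \tag{5}$$

*Step 4: the rank is large.* Define a square matrix indexed by $\Omega$:

$$Q(x,x')=\frac{\mathbb E[B(x,\cdot)\,\chi_{x'}]}{\mu(x)}.$$

It is obtained from $B$ by matrix multiplications, so $\operatorname{rank}Q\le\operatorname{rank}B$.

For a regular $\pi\in\Pi(x)$, Lemma 1(a) and the absence of heavy points give

$$\mathbb E\big[\beta_\pi\,d(\varphi(x))\big]=\sum_Td_\rho(T)\,\mathbb E[\beta_\pi\chi_{x_T}]\ \ge\ d_\rho(\emptyset)\big(2-(1+\eta)^m\big)\mathbb E\beta_\pi\ \ge\ \tfrac12\mathbb E\beta_\pi .$$

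Since $A(\varphi(x))\chi_x(\varphi)=d(\varphi(x))$ and $g_\pi\ge0$, it follows that $Q(x,x)\ge1/2$.

Next apply Lemma 3 to $2^{-m}\beta_\pi A(\varphi(x))$ with $j=m$, and add over the regular pieces using the triangle inequality. Every row of $Q$ has Euclidean norm at most $e\,2^m\Lambda^{m/2}$. The Cauchy–Schwarz inequality for singular values now yields

$$\operatorname{rank}Q\ \ge\ \frac{(\operatorname{tr}Q)^2}{\|Q\|_F^2}\ \ge\ \frac{|\Omega|}{4e^2(4\Lambda)^m}. \tag{6}$$

Comparing (5) and (6) proves the proposition. ∎

It remains to find a suitable parity system inside the decomposition. We use the theorem of Seymour and Thomas (1993) in the following form. In a graph of treewidth $\omega-1$, one can assign to every set $U$ of fewer than $\omega$ vertices a component $H(U)$ of the graph with $U$ removed, so that $H(U')\subseteq H(U)$ whenever $U\subseteq U'$. Deriving locally solvable parity systems from this duality follows Atserias, Bulatov and Dalmau (2007).

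*Proof of Theorem 1.* Call a pair $(v,E)$ a *part* if $v$ is a group and $E$ is a nonempty subset of $I_v$ of even size. There are $m$ parts, and we identify them with $[m]$. Give each part of $v$ its own $\lfloor w_v/(2^{h_v-1}-1)\rfloor$ variables of that group.

Let $D_j$ be the set of patterns on part $j$, and let $\Omega=\prod_jD_j$. Setting the unassigned variables to zero identifies $\Omega$ with a set of solutions. Each group is a clique of the linking graph, so we may take $\ell=\omega$.

*The equations.* For block $i$ put $X_i=\{(v,E):i\in E\}$. These parts consist of variables of block $i$. Let $b_1=-1$ and $b_i=1$ for $i>1$. Every part lies in an even number of the sets $X_i$, so multiplying all equations gives $1=-1$. The system has no solution.

For a set $W$ of blocks, the symmetric difference of the sets $X_i$ with $i\in W$ is

$$X_W=\{(v,E):|E\cap W|\text{ is odd}\}.$$

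Say that $W$ *splits* $v$ if both $W$ and its complement meet $I_v$. If $W$ does not split $v$, then $X_W$ contains no part of $v$. If it does, then exactly half of the even subsets of $I_v$ meet $W$ oddly, so $X_W$ contains $2^{h_v-2}$ parts of $v$. By connectivity, only $\emptyset$ and $[k]$ split no group. Hence $X_W$ determines $W$ up to complementation.

*Local solvability.* For $S\subseteq[m]$, let $U(S)$ be the union of the groups $v$ that have at least $2^{h_v-2}$ parts in $S$. Put

$$\mathcal K=\{S:|U(S)|<\omega\}.$$

This family is closed under taking subsets, contains $\emptyset$, and omits $[m]$. For $S\in\mathcal K$, let $R(S)$ be the set of blocks that contain a variable of $H(U(S))$. It is nonempty, and it can only shrink as $S$ grows.

If $X_W\subseteq S$, then all groups split by $W$ lie in $U(S)$. The connected set $H(U(S))$ therefore consists of variables of unsplit groups. So $R(S)$ lies entirely inside $W$ or entirely outside it.

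Thus each $X\in\mathcal C\cap\mathcal K$ has a unique set $W(X)$ with $X_{W(X)}=X$ and $W(X)\cap R(X)=\emptyset$. Define

$$\sigma(X)=\prod_{i\in W(X)}b_i .$$

If $X\cup X'\in\mathcal K$, then $W(X)$, $W(X')$ and $W(X\triangle X')$ all avoid the nonempty set $R(X\cup X')$. Hence $W(X\triangle X')=W(X)\triangle W(X')$, which gives (P1). If $X_i\in\mathcal K$, then $U(X_i)$ contains every linking variable of block $i$. Hence $i\notin R(X_i)$ and $W(X_i)=\{i\}$, which gives (P2).

*The bound.* If $S\notin\mathcal K$, the parts in $S$ contain at least

$$\sum_{v\subseteq U(S)}2^{h_v-2}\Big(\frac{w_v}{2^{h_v-1}-1}-1\Big)\ \ge\ \theta\omega-m$$

variables. As $\Omega$ is a product, $r\le|\Omega|\,2^{m-\theta\omega}$.

For a coloring $\varphi$, give a column of block $i$ cost 1 if the colors of its patterns on $X_i$ violate equation $i$, and cost 0 otherwise. Call this cost vector $c^\varphi$. Every solution costs at least 1, so a finite-gap formulation has $\mathrm{LP}(c^\varphi)>0$.

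On $\Omega$, identity (1) is therefore a factorization as in Proposition 3, with $\alpha_0(\varphi)=\mathrm{LP}(c^\varphi)$. We obtain

$$s+1+\sum_i|\Omega_{X_i}|\ \ge\ \frac{2^{\theta\omega-m}}{(2m\omega)^{C_0m}}. \tag{7}$$

By (2), we have $|\Omega_{X_i}|\le s+1$ and $s\ge1$. Since $k\le2m$, the left side of (7) is at most $6ms$. This proves the theorem with $C=C_0+4$. ∎

### 3.2 Example and three-block decompositions

In the example of Section 2.1 we have $m=3$, $\theta=1$ and $2^\omega=n^3$. Theorem 1 gives the bound $n^3/(\log n)^{O(1)}$. If the three equations ask the ends of each edge to have different colors, then

$$d(y)=1-y_1y_2-y_1y_3-y_2y_3,\qquad A(y)=-2\,\mathrm{majority}(y).$$

One monochromatic edge determines the majority, which is why the removed terms have small rank. This does not depend on $\Omega$ being a product, so for three blocks the argument applies to every instance.

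**Theorem 2.** *Consider any instance with three blocks, after deleting the columns that occur in no solution. Let $J$ be the set of assignments to the linking variables that occur in solutions. One auxiliary block and consistency cuts give an exact formulation of size $N+|J|$. Every finite-gap formulation has a size $s$ with*

$$s+1\ \ge\ \frac{N+|J|}{(2+\log_2|J|)^{C'}},$$

*where $C'$ is an absolute constant.*

*Proof.* For the upper bound, attach the three blocks to an auxiliary block with column set $J$, and argue as in Proposition 2.

For the lower bound, let $D_j$ be the set of restrictions of $J$ to the variables common to the two blocks other than $j$. We regard these three sets as disjoint. An element of $J$ is determined by its three restrictions, so $J$ is identified with a set $\Omega\subseteq D_1\times D_2\times D_3$. Fix one solution for each element.

Take $X_i=\{1,2,3\}\setminus\{i\}$ and $b_i=-1$, and let $\mathcal K$ consist of all proper subsets of $\{1,2,3\}$. The system has no solution. The values $\sigma(\emptyset)=1$ and $\sigma(X_i)=-1$ satisfy (P1) and (P2), and $r=1$.

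Define $c^\varphi$ as before and put $\ell=1+\log_2|J|$. Proposition 3 and (2) give $4(s+1)\ge|J|/(6\ell)^{3C_0}$. Also $N\le3(s+1)$ by (2). Together these prove the bound. ∎

## 4 Monotone linear programs

Theorem 1 remains nearly tight for a growing number of blocks, provided that they are well connected.

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and an explicit infinite family of complete instances, with each linking variable in two blocks and with $\omega\ge N^\delta$, for which every finite-gap formulation has size at least $2^{(1-\varepsilon)\omega}$.*

*Proof.* Take an explicit family of cubic expanders. The member with $k$ vertices has treewidth $\Omega(k)$ (see Grohe and Marx, 2009). Make its vertices the blocks, and let the ends of each edge share their own $\ell=\lceil\gamma\log_2k\rceil$ variables, for a constant $\gamma$ chosen below. Then $\theta=1$, $m=3k/2$, $N=k8^\ell$ and $\omega\le m\ell$.

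In a tree decomposition of the linking graph, replace each bag by the ends of those edges whose entire group it contains. The bags containing an entire group form a subtree. The three subtrees at a block meet, because the block's linking variables form a clique. So we obtain a tree decomposition of the expander with bags of size at most $2\omega/\ell$. Hence $\omega=\Omega(k\ell)$, with a constant independent of $\gamma$.

For large $k$ we have $\log_2(2m\omega)\le3\log_2k$. Choosing $\gamma$ large therefore gives $(2m\omega)^{Cm}\le2^{\varepsilon\omega}$, and Theorem 1 applies. Finally, $N$ is polynomial in $k$, so $\omega\ge N^\delta$ for some $\delta>0$. ∎

These instances have $O(\omega)$ linking variables. So even the chain construction of Clausen et al., with the blocks in any order, has size $2^{O(\omega)}$ on them. It is optimal up to a constant factor in the exponent.

For an instance from Corollary 1, define $f:\{0,1\}^N\to\{0,1\}$ by $f(z)=1$ if the columns marked by $z$ contain a solution. This is an explicit monotone function in NP. A *monotone linear program* for $f$ is a real system

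$$Py\le b+Rz,\qquad\text{with }R\ge0\text{ entrywise},$$

that is feasible in $y$ exactly for those binary $z$ with $f(z)=1$. This is the feasibility form of the gates of Oliveira and Pudlák (2017) whose inputs enter on the right-hand side. Part (b) below concerns the matrices studied by Hrubeš (2020).

**Corollary 2.** *For the instances of Corollary 1:*

*(a) Every monotone linear program for $f$ has at least $2^{(1-\varepsilon)\omega}-2N$ rows.*

*(b) Let $\lambda$ range over the solutions and $Z$ over the sets of columns meeting all solutions. For every $\zeta\in(0,1]$, the matrix with entries $\mathbf 1_Z\lambda-\zeta$ has nonnegative rank at least $2^{(1-\varepsilon)\omega}-N-1$.*

*Both bounds are $2^{\Omega(N^\delta)}$.*

*Proof.* For (a), the system $Py\le b+R\lambda$, $0\le\lambda\le1$ is a formulation. Suppose that it is feasible with $\lambda$ equal to zero on $Z$. Since $R\ge0$, the monotone program is feasible for $z=\mathbf 1-\mathbf 1_Z$, so some solution avoids $Z$. By Proposition 1 the formulation has finite gap, and Corollary 1 applies.

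For (b), restrict a nonnegative factorization with $s$ terms to the solutions in $\Omega$ and the sets $Z$ with $\mathbf 1_Z=c^\varphi$. Adding the term $g_0=1$, $\alpha_0=\zeta$ gives a factorization as in Proposition 3. Thus (7) holds, and $\sum_i|\Omega_{X_i}|\le N$. ∎

## 5 Conclusion

We compared consistency cuts with all linear relaxations that detect infeasibility after columns are deleted. For a fixed number of pairwise linked blocks that admit every pattern, and for every three-block instance, this weak requirement costs as much as exactness, up to a polylogarithmic factor. In both cases, consistency cuts with auxiliary blocks attain the bound. With a growing number of blocks the cost can be exponential in a power of the instance size, whatever coefficients are allowed.

The bounds concern one formulation that serves all costs. They do not limit the number of cuts that a separation routine needs for a single objective, which the experiments of Clausen et al. show can be manageable.

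Two questions remain open here. The first is whether $\theta$ can be replaced by 1 when variables are shared by three or more blocks. The second is whether Theorem 2 extends to every fixed number of blocks, if one allows a union of several tree-structured reformulations.
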